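# Zero and Exponentially Small Dissipation in Finite Gibbs-Preserving Ratchets on Markov Tapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyd, Mandal, and Crutchfield showed that a finite-state ratchet's work per symbol is bounded by the increase in its tape's entropy rate. We ask how far this bound can be improved for $n$-state ratchets with fixed energy levels and a discrete-time dynamic that preserves the Gibbs distribution. This class contains the detailed-balanced ratchets, and each member can be run by alternating two detailed-balanced steps. Our tapes are finite-order Markov processes with no forbidden words. Any such tape can be converted exactly into any other, in steady state, with dissipation exponentially small in $n$. For almost every pair, no faster-than-exponential decay is possible. When either tape is independent and identically distributed, a finite ratchet attains the bound if and only if some periodic word containing every Markov transition is equally likely, per period, under the two tapes. For example, two states extract the entire free energy of a coin whose bias is half the golden ratio. Finally, two finite ratchets in series attain the bound for every pair of such tapes.

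## I. Introduction

The Second Law of Thermodynamics is an inequality, and equality is usually associated with infinitely slow operation. This is also true of Maxwell's Demon. Szilard's engine delivers its full yield through a quasistatic expansion [1], and Landauer's minimal cost of erasure is reached in the same limit [2]. Bennett observed that an ordered tape can serve as fuel [3]. Mandal and Jarzynski then gave a solvable machine that consumes such a tape with no controller adjusting its energy levels [4]. A machine of this kind has no protocol to slow down, so it is unclear whether it can be reversible while doing useful work.

Boyd, Mandal, and Crutchfield identified the relevant bound [5]. Suppose a ratchet with finitely many states reads a tape of entropy rate $h_\mu$ and writes one of entropy rate $h'_\mu$. Its mean work per symbol obeys

$$\langle W\rangle\le h'_\mu-h_\mu . \tag{1}$$

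Throughout, energy is in units of $k_BT$ and entropy is in nats. The same authors later showed that a finite ratchet repeating one detailed-balanced step falls short of Eq. (1) as an engine on a biased coin, and that memory does not increase its work [6].

Several ways of approaching such bounds are known:

(i) An external controller may vary the energies quasistatically, provided the ratchet stores the relevant correlations [7, 8].

(ii) The tape may pass through a long chain of ratchets. Merhav obtained a gap of order $1/L$ with $L$ stages [9] and recently extended this approach to individual sequences [10].

(iii) In resource theories, a sufficiently large correlated catalyst permits conversions arbitrarily close to the free-energy limit [11, 12]. Small catalysts also improve heat engines, through cycles that bring integer ratios into the efficiency [13].

The general achievability results in these approaches are limits. They do not say whether one finite ratchet can attain Eq. (1) at nonzero work, or what correction a given number of states imposes.

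This paper addresses both questions for Markov tapes with no forbidden words. We keep the fixed energies and one-symbol interaction of Ref. [5], and require only that the interaction preserve thermal equilibrium. For almost every pair of tapes, the optimal correction to Eq. (1) is then $e^{-\Theta(n)}$. The correction vanishes at finite $n$ under an arithmetic condition, which is also necessary when one tape is independent and identically distributed (IID).

Temporal order, the theme of Ref. [5], plays a further role. Erasure that adds correlations while raising single-symbol uncertainty can be done with no dissipation. Moreover, two ratchets can extract all the free energy of any biased coin by passing through a correlated tape. If the bias is transcendental, no finite chain of ratchets can do so by passing only through other coins.

## II. Ratchets and Tapes

A ratchet has a set $\mathcal X$ of $n$ states and reads an alphabet $\mathcal Y$ of $k\ge2$ symbols. Each joint state $s=x\otimes y$ has a finite energy $E(s)$ and Gibbs weight $\pi(s)=e^{-E(s)}$. At step $N$, a stochastic matrix $M$ takes $X_N\otimes Y_N$ to $X_{N+1}\otimes Y'_N$. The ratchet leaves $Y'_N$ on the tape and advances. We require

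$$\sum_s\pi(s)M(s,s')=\pi(s'). \tag{2}$$

The heat absorbed in the step is

$$W_N=E(X_{N+1}\otimes Y'_N)-E(X_N\otimes Y_N). \tag{3}$$

Its steady-state mean $\langle W\rangle$ is the net work delivered, including that exchanged on attaching and detaching symbols [5, 14].

Equation (2) is the usual condition on classical thermal operations [15], and detailed balance implies it. Conversely, any such $M$ can be run using detailed-balanced steps. By Eq. (2), the matrix $M^*(s',s)=\pi(s)M(s,s')/\pi(s')$ is stochastic. Give the ratchet an extra bit $\pm$ that carries no energy. On even cells, let it move from $+$ to $-$ by $M$ and from $-$ to $+$ by $M^*$. On odd cells, exchange the signs. Both steps obey detailed balance with the same energies, and a ratchet started in $+$ on an even cell executes $M$ forever. Like the model of Ref. [5], these are discrete-time dynamics that need not come from a rate equation [16].

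A *tape* is a stationary Markov process of finite order in which every word has positive probability. We fix an input tape $P$ and a target tape $Q$, both of order at most $r$. Blocks are written $Y_{a:b}=Y_a\cdots Y_{b-1}$. Each input $Y_N$ is drawn from $P(\cdot\,|Y_{N-r:N})$, regardless of the rest of the past.

A ratchet *converts* $P$ to $Q$ if it has a steady state whose output process is exactly $Q$. Its dissipation is

$$\Sigma=h'_\mu-h_\mu-\langle W\rangle . \tag{4}$$

Let $\Sigma_n$ be the infimum of $\Sigma$ over such ratchets with at most $n$ states. It is the largest amount that can be subtracted from Eq. (1), given $P$, $Q$, and $n$.

For a nonempty word $z$, let $P^\circ(z)$ be the product of the transition probabilities of $P$ over one period of $\cdots zzz\cdots$. Define

$$\lambda(z)=\ln\frac{P^\circ(z)}{Q^\circ(z)} . \tag{5}$$

Call $z$ *neutral* if $\lambda(z)=0$, and *complete* if its periodic extension contains every word of length $r+1$. The tapes are *commensurate* if some complete word is neutral. Appendix B shows that this does not depend on the choice of $r$. For two IID tapes, it means that some word using every symbol is equally likely under both.

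We can now state the main results. The first is established in Secs. III and IV and App. B.

**Result 1.** For every pair of tapes there is $c>0$ such that, for all large $n$,

$$\Sigma_n\le e^{-cn}. \tag{6}$$

If the tapes are commensurate, some finite ratchet converts $P$ to $Q$ with $\Sigma=0$.

Appendix A derives the converse. Let $\eta(\ell)$ be the minimum of $1$ and the values $|\lambda(z)|$ over words of length at most $\ell$. If $P$ or $Q$ is IID, restrict this minimum to complete words.

**Result 2.** There is a constant $C$, depending only on $P$, $Q$, and $r$, such that every $n$-state ratchet converting $P$ to $Q$ satisfies

$$\langle W\rangle\le h'_\mu-h_\mu-e^{-Cn}\,\eta(Cn)^2 . \tag{7}$$

If $Q$ is the uniform IID tape, Eq. (7) with $\ln k$ in place of $h'_\mu$ holds for every $n$-state ratchet reading $P$, whatever it writes.

Thus, when one tape is IID, *a finite ratchet attains Eq. (1) if and only if the tapes are commensurate*. Appendix A also bounds $\eta$ from below, giving $\Sigma_n=e^{-\Theta(n)}$ in two cases:

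- for each $Q$ and almost every choice of the order-$r$ transition probabilities of $P$;
- for every incommensurate pair with rational transition probabilities in which one tape is IID.

The obstruction has a simple source. Occasionally the input repeats, for several steps, the symbol that the ratchet has just written. Advancing along the tape then changes nothing, and a cycle of joint states produces no work. A reversible ratchet, however, must produce work $\lambda(z)$ on a cycle that reads and writes the periodic word $z$. So these cycles must be neutral.

A second ratchet removes the obstruction, as App. B shows.

**Result 3.** For every pair $P,Q$ there is a tape $R$ on the same alphabet, of order at most $\max(r,1)$, that is commensurate with both. Hence two finite ratchets in series convert $P$ to $Q$ with equality in Eq. (1).

## III. Energetics and Dynamics

Efficient ratchets predict their input and retrodict their output [8]. Accordingly, ours store the last $r$ input symbols $c$ and the next $r$ output symbols $d$. The additional task is to realize this with fixed energies.

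Let $\mathcal G$ be the directed graph whose vertices are the words of length $2r$. Its edges are the words $e=cyd$ of length $2r+1$, each leading from its first $2r$ symbols to its last $2r$. Set

$$P_e=\frac{P(cy)}{P(c)},\qquad Q_e=\frac{Q(yd)}{Q(d)},\qquad m^*_e=P(c)Q(d).$$

For $r=0$, the graph is one vertex with $k$ loops, and $m^*_e=1$.

A *network* is a finite directed multigraph in which every edge lies on a cycle. Its vertices and edges are labeled by those of $\mathcal G$, respecting incidence. We call its edges *wells*, since each will hold a group of joint states. Well $i$ inherits $P_i$ and $Q_i$ from its label and has a weight $m_i>0$. We require balance at each vertex $v$,

$$\sum_{i\text{ into }v}m_iP_i=\sum_{j\text{ out of }v}m_jQ_j\equiv\nu_v , \tag{8}$$

and normalization for each label $e$,

$$\sum_{i\text{ labeled }e}m_i=m^*_e . \tag{9}$$

A network determines a ratchet as follows. For each pair $(c,d)$, take an interval of length $P(c)Q(d)$. For each $y$, Eq. (9) lets us cut this interval into segments of lengths $m_i$, one for each well labeled $cyd$. Superimpose the $k$ sets of cuts. The resulting pieces are the ratchet states. Counting cuts shows that there are fewer states than wells.

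State $x$ has a length $\rho(x)$ and labels $c(x),d(x)$, and the lengths sum to one. Assign $x\otimes y$ to the well $i$ whose segment contains $x$ in the cutting for $y$. Define

$$p(x\otimes y)=\rho(x)P_i,\qquad q(x\otimes y)=\rho(x)Q_i .$$

Both are probability distributions with ratchet marginal $\rho$. They give well $i$ the probabilities $m_iP_i$ and $m_iQ_i$.

If $s$ lies in a well entering $v$ and $s'$ lies in a well leaving $v$, set

$$M(s,s')=q(s')/\nu_v . \tag{10}$$

All other entries vanish. By Eq. (8), $M$ is stochastic and $pM=q$.

To assign energies, consider the random walk that leaves $v$ along well $j$ with probability $m_jQ_j/\nu_v$. Every well lies on a cycle, so the walk has a strictly positive invariant measure $G_v$. For $j$ leaving $v$, and $x\otimes y$ in $j$, put

$$G_j=G_v\frac{m_jQ_j}{\nu_v},\qquad \pi(x\otimes y)=G_j\frac{\rho(x)}{m_j}. \tag{11}$$

Well $j$ then has total Gibbs weight $G_j$. Invariance says that $\sum_{i\text{ into }v}G_i=G_v$. Hence $(\pi M)(s')=G_vq(s')/\nu_v=\pi(s')$, which is Eq. (2).

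## IV. Information and Dissipation

We first check that this ratchet writes $Q$. In any transition $x\otimes y\to x'\otimes y'$, the two wells share a vertex. So $c(x')$ consists of the last $r$ symbols of $c(x)y$, and $d(x)$ consists of the first $r$ symbols of $y'd(x')$.

Start with $X_0$ distributed as $\rho$ and $c(X_0)=Y_{-r:0}$. Since $pM=q$, both properties persist, and we have a steady state. In it, $X_N\otimes Y_N$ has law $p$, $X_{N+1}\otimes Y'_N$ has law $q$, and $d(X_N)=Y'_{N:N+r}$.

Later outputs depend on the past only through $X_{N+1}$. Therefore

$$\Pr(Y'_N=y\,|\,Y'_{N+1:\infty})=\frac{Q(yd)}{Q(d)},\qquad d=Y'_{N+1:N+r+1}.$$

These are the backward transition probabilities of $Q$. They are positive, so they determine a unique stationary process. The output is thus exactly $Q$.

Next we calculate the dissipation. We have $\mathrm H(p)=\mathrm H(\rho)+h_\mu$ and $\mathrm H(q)=\mathrm H(\rho)+h'_\mu$, while $\langle W\rangle=\sum(q-p)E$. Hence

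$$\Sigma=\sum p\ln(p/\pi)-\sum q\ln(q/\pi).$$

On well $i$, the ratio $p/\pi$ equals $m_iP_i/G_i$. On every well leaving $v$, the ratio $q/\pi$ equals $\nu_v/G_v$. Using Eq. (8), we find

$$\Sigma=\sum_v\ \sum_{i\text{ into }v}m_iP_i\,\ln\frac{m_iP_i/\nu_v}{G_i/G_v}. \tag{12}$$

A vertex with one incoming well contributes nothing. Dissipation occurs only where wells merge, and a network of disjoint cycles is reversible.

Along a cycle, Eq. (8) reads $m_iP_i=m_{i+1}Q_{i+1}$. The labels spell a periodic word $z$, and $\prod_iP_i/Q_i=e^{\lambda(z)}$. So the weights close up precisely when $z$ is neutral. When they do not close up, we let them decay geometrically and merge wells only where little probability remains. This is the source of the exponential in Eq. (6).

## V. Thermodynamic Functionality

Consider binary coins with $P(0)=b$ and $Q(0)=b'$, where $0<b'<b<1$. Exchanging symbols covers the opposite order. Define

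$$\alpha=\ln\frac b{b'},\qquad \beta=\ln\frac{1-b'}{1-b}.$$

A word with $i$ zeros and $j$ ones has $\lambda=i\alpha-j\beta$. The coins are therefore commensurate exactly when $\alpha/\beta$ is rational. For fixed $b'$, this holds on a countable dense set of biases.

Summing Eq. (8) over vertices shows that the two symbols carry equal total weight. So Eq. (9) can be met by rescaling. A neutral word with $i$ zeros and $j$ ones thus gives a reversible ratchet with at most $i+j-1$ states.

Let $\varphi=(1+\sqrt5)/2$, and take $b=\varphi/2$ and $b'=1/2$. Then $b^2(1-b)=1/8$, so $001$ is neutral. The construction gives two states, with $\rho(A)=\varphi^{-2}$ and $\rho(B)=\varphi^{-1}$:

| Joint state | Energy | Next joint state |
|---|---|---|
| $A\otimes0$ | $0$ | $B\otimes0$ |
| $B\otimes0$ | $0$ | $A\otimes1$ with probability $\varphi^{-2}$, otherwise $B\otimes1$ |
| $A\otimes1$ | $2\ln\varphi$ | $A\otimes0$ |
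| $B\otimes1$ | $\ln\varphi$ | $A\otimes0$ |

The output is a fair coin, and

$$\langle W\rangle=\left(b-\tfrac12\right)\left(2\varphi^{-2}+\varphi^{-1}\right)\ln\varphi=\ln2-\mathrm H(b)\approx0.2055. \tag{13}$$

For comparison, among finite ratchets repeating one detailed-balanced step, a memoryless one is optimal on a binary coin [6]. Here it yields $\max_{0<u\le1}(bu+b-1)\ln(1/u)\approx0.152$.

For general coins the exponential bounds are explicit:

$$\min_{\substack{0\le i,j\le n\\ i+j>0}}\left(\frac{e^{-i\alpha/2}-e^{-j\beta/2}}{i+j}\right)^{2}\ \le\ \Sigma_n\ \le\ \beta\,e^{\alpha+\beta}\,e^{-n\alpha\beta/(\alpha+\beta)} . \tag{14}$$

Appendix A proves the lower bound for all $n$. For $b'=1/2$, it also bounds $\ln2-\mathrm H(b)-\langle W\rangle$ for arbitrary outputs. In that case $\alpha<\beta$, so with two states it vanishes only if $2\alpha=\beta$. Thus $\varphi/2$ is the only bias in $(1/2,1)$ whose entire free energy two states can extract.

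The upper bound holds for $n\ge1+\alpha/\beta$. To prove it, take $i=\lfloor n\beta/(\alpha+\beta)\rfloor$ and $j=\lfloor i\alpha/\beta\rfloor$. Form a cycle labeled $0^i1^j$, based at a vertex $v$ and balanced at all other vertices. If its first well has $m_1Q_1=t$, its last returns $te^\lambda$ to $v$, where $0\le\lambda=i\alpha-j\beta<\beta$. Absorb any excess with a loop at $v$, labeled $1$, of weight $t(e^\lambda-1)/(b-b')$.

This ratchet has at most $i+j\le n$ states. In Eq. (12), the loop contributes a negative term and the cycle contributes $t\lambda e^\lambda$. Since $te^{i\alpha}$ is a probability, $\Sigma\le\beta e^{-j\beta}$. The inequality $j\beta>n\alpha\beta/(\alpha+\beta)-\alpha-\beta$ completes the proof.

For each $b'$ and almost every $b$, App. A gives $|i\alpha-j\beta|\ge n^{-O(1)}$ over the range in Eq. (14). The decay rate of $\Sigma_n$ then lies between $\alpha\beta/(\alpha+\beta)$ and $\min(\alpha,\beta)$, which differ by at most a factor of two.

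The same holds for incommensurate rational biases, by Baker's theorem: a nonzero integer combination of the logarithms of fixed positive rationals, with coefficients at most $n$ in size, has magnitude at least $n^{-O(1)}$ [17]. For the bias $b=0.9$ studied in Ref. [5], no finite ratchet extracts the full free energy. The least shortfall lies between $e^{-0.59n}$ and $e^{-0.43n}$ for large $n$.

Reference [5] discovered erasers that lower the entropy rate while raising the single-symbol entropy. This function can be performed reversibly. Let $Q$ be the unbiased binary chain that repeats its last symbol with probability $\theta$. The complete word $000111$ is neutral when

$$b^3(1-b)^3=\theta^4(1-\theta)^2 . \tag{15}$$

For each $\theta\in(\varphi/2,1)$, this has a solution $b>1/2$, and that solution satisfies $b(1-b)>\theta(1-\theta)$. So the entropy rate falls from $\mathrm H(b)$ to $\mathrm H(\theta)$, while the single-symbol entropy rises to $\ln2$. By Result 1, a finite ratchet performs this erasure at a cost of exactly $\mathrm H(b)-\mathrm H(\theta)$.

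Finally, suppose a finite series of reversible ratchets takes a biased coin to a fair one, and every intermediate tape is a binary coin. By Result 2, consecutive biases satisfy $b^i(1-b)^j=b'^{\,i}(1-b')^j$ for some positive integers $i,j$. Working backward from $1/2$, every bias is algebraic. Yet Result 3 converts any biased coin reversibly to a fair one in two stages. For a transcendental bias, its first ratchet must therefore create correlations, which the second removes.

## Conclusion

For finite Gibbs-preserving ratchets and Markov tapes with no forbidden words, the entropy-rate Second Law can be improved by at most an exponentially small term in the number of states. For almost every pair of tapes, such a term is present. It disappears for commensurate pairs, and for every pair once two ratchets are allowed.

Two questions remain open. We have not found the exact decay rate, although Eq. (14) fixes it within a factor of two for almost all coins. Also, when both tapes are correlated, we proved that reversibility requires a neutral word and follows from a complete neutral word. Whether completeness is then necessary is not settled here.

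## Appendix A: Derivation of Eq. (7)

Consider any $n$-state ratchet satisfying Eq. (2), in a steady state on input $P$. Define

$$\zeta_N=\ln\frac{P(Y_N|Y_{N-r:N})}{Q(Y'_N|Y'_{N-r:N})}-W_N,\qquad \delta=\langle\zeta_N\rangle . \tag{A1}$$

If the output is $Q$, then $\delta=\Sigma$. If $Q$ is uniform, then $\delta=\ln k-h_\mu-\langle W\rangle$ for any output. We bound $\delta$ from below in these two cases.

Let $p$ be the law of $X_N\otimes Y_N$, and let $p'=pM$. Write

$$F(s,s')=p(s)M(s,s'),\qquad J(s,s')=\pi(s)M(s,s'),\qquad f=p/\pi .$$

Let $P_*$ be the least transition probability of $P$, and let $K=kn$.

A *path* is a sequence of transitions, each starting in the ratchet state where the previous one ended. A *loop* is a closed path. An *echo* is a loop in which consecutive joint states also agree, cyclically. In other words, it is a cycle of $M$. An echo produces no work, and its output is a cyclic shift of its input.

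### 1. Work on probable loops

Suppose a loop has length $\ell$, input $u$, output $u'$, and total work $w$, and that each of its transitions has $F\ge\varepsilon>0$. We claim that

$$\delta\ge\frac{\varepsilon^{r+1}P_*^{\,r}}3\,\min\left\{1,\ \frac1{\ell^2}\left[\ln\frac{P^\circ(u)}{Q^\circ(u')}-w\right]^2\right\}. \tag{A2}$$

The proof uses a fluctuation relation of the standard kind [9, 10, 18]. The variables $Z_N=(Y_{N-r:N},X_N,Y'_{N-r:N})$ form a stationary Markov chain, whose support is a union of closed communicating classes. On each class, define the irreducible matrix

$$T(Z,Z')=\big\langle e^{-\zeta_N}\,\mathbf 1[Z_{N+1}=Z']\ \big|\ Z_N=Z\big\rangle .$$

Note that $M(s,s')e^{E(s')-E(s)}=M^*(s',s)$. So a row sum of $T^L$ is a sum over paths of products of factors $Q(y'|\cdot)\,M^*(s',s)$. For a fixed output word and final ratchet state, the $M^*$ factors describe a ratchet running backward and sum to at most one. The $Q$ factors then sum to one. The row sum is therefore at most $n$, for every $L$.

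It follows that the Perron eigenvalue of $T$ is at most one. With its positive right eigenvector $\phi$, set

$$\xi_N=\zeta_N+\ln\phi(Z_N)-\ln\phi(Z_{N+1}).$$

Then $\langle\xi_N\rangle=\delta$ and $\langle e^{-\xi_N}\rangle\le1$. Hence

$$\delta\ge\langle\xi_N+e^{-\xi_N}-1\rangle\ge\tfrac13\langle\min(1,\xi_N^2)\rangle .$$

Now repeat the loop periodically. Any $r+1$ consecutive transitions occur together with probability at least $\varepsilon(P_*\varepsilon)^r$, because $M\ge F$. They determine $\xi$ on the last transition. Over one period the $\phi$ terms cancel, so the values of $\xi$ sum to the bracket in Eq. (A2). One of them has at least $1/\ell$ of its magnitude, which proves the claim.

### 2. Probable transitions lie on probable echoes

We first recall the local form of the Second Law [8, 9]. Let $\Omega_N=(Y'_{0:N},X_N,Y_{N:L})$. Step $N$ acts only on $X_N\otimes Y_N$, so data processing gives

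$$\mathrm H[\Omega_{N+1}]-\mathrm H[\Omega_N]\ge\mathrm H(p')-\mathrm H(p).$$

Summing over $N<L$, dividing by $L$, and letting $L\to\infty$ gives $\mathrm H(p')-\mathrm H(p)\le h'_\mu-h_\mu$. Also, $h'_\mu\le-\langle\ln Q(Y'_N|Y'_{N-r:N})\rangle$. With $g=p'/\pi$, we obtain

$$\begin{aligned}\delta&\ge\mathrm H(p')-\mathrm H(p)-\langle W\rangle\\&=\sum_{s,s'}J(s,s')\left[f(s)\ln\frac{f(s)}{g(s')}-f(s)+g(s')\right]\\&\ge\sum_{s,s'}J(s,s')\left(\sqrt{f(s)}-\sqrt{g(s')}\right)^2 .\end{aligned} \tag{A3}$$

The equality uses Eq. (2), and the last step uses $\ln t\ge2(1-t^{-1/2})$.

Fix $a>0$, and put $\kappa=P_*/4$ and $\varepsilon=a\kappa^K/K^2$. We claim that, *if $\delta<\varepsilon/4$, every transition with $F\ge a$ lies on an echo of length at most $K$ whose transitions all have $F\ge\varepsilon$.*

By Eq. (2), $J$ is a circulation on $K$ vertices. It is therefore a nonnegative combination of at most $K^2$ simple cycles. So the given transition $s_0\to s_1$ lies on a simple cycle $s_0\to s_1\to\cdots$ along which $J\ge J(s_0,s_1)/K^2$.

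Suppose inductively that $f(s_t)\ge\kappa^tf(s_0)$. Then $F(s_t,s_{t+1})\ge\varepsilon>4\delta$, and Eq. (A3) forces $g(s_{t+1})\ge f(s_t)/4$. The laws $p$ and $p'$ have the same ratchet marginal, and each input symbol has conditional probability at least $P_*$. So $p\ge P_*p'$, that is, $f\ge P_*g$. This gives $f(s_{t+1})\ge\kappa f(s_t)$ and proves the claim.

### 3. The bound

For general tapes, take $a=1/K^2$. Some transition has $F\ge a$. Either $\delta\ge\varepsilon/4$, or this transition lies on an echo as above. On that echo, the bracket in Eq. (A2) is $\lambda(u)$. Since $\varepsilon\ge e^{-O(n)}$, both alternatives give Eq. (7), with $\eta$ taken over all words.

Now suppose $Q$ is IID. Fix a word $z_0$, of length $L_0$, containing every word of length $r+1$. Some path with input $z_0$ has probability at least $a=P(z_0)/K^{2L_0}$, so each of its transitions has $F\ge a$. Again we may assume $\delta<\varepsilon/4$.

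Place each of these transitions on an echo. The remainder of that echo is a path from the transition's final ratchet state back to its initial one. Append these return paths in reverse order. The result is a loop of length at most $L_0K$ whose transitions, counted with multiplicity, make up whole echoes.

On this loop $w=0$, and $u'$ is a rearrangement of $u$. Since $Q$ is IID, $Q^\circ(u')=Q^\circ(u)$. The bracket in Eq. (A2) is thus $\lambda(u)$, and $u$ is complete.

If instead $P$ is IID and the output is $Q$, start from a path with output $z_0$ and take $a=Q(z_0)/K^{2L_0}$. Then $P^\circ(u)=P^\circ(u')$, so the bracket is $\lambda(u')$, and $u'$ is complete. This proves Result 2.

### 4. Size of $\eta$

Suppose all transition probabilities have a common denominator $D$. For $|z|\le\ell$, both $P^\circ(z)$ and $Q^\circ(z)$ are multiples of $D^{-\ell}$ in $(0,1]$. So a nonzero $|\lambda(z)|$ is at least $D^{-\ell}$.

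Next, fix $Q$ and vary $P$. The function $\lambda(z)$ depends on $z$ only through its cyclic counts of words of length $r+1$. There are at most $(\ell+1)^{k^{r+1}}$ count vectors with $|z|\le\ell$.

For each vector, choose a word $cy$ with nonzero count. Along any line that moves probability between $P(y|c)$ and another symbol in the same context, $\lambda$ has second derivative at most $-1$. By Fubini's theorem, the set where $|\lambda|<\epsilon$ has measure $O(\sqrt\epsilon)$.

Take $\epsilon=(\ell+1)^{-2k^{r+1}-4}$. The Borel–Cantelli lemma gives $\eta(\ell)\ge\ell^{-O(1)}$, for all large $\ell$, for almost every $P$. With Eqs. (6) and (7), these estimates give the two cases of $\Sigma_n=e^{-\Theta(n)}$ stated in Sec. II.

### 5. Coins

For two coins, redefine $g(x\otimes y)=f(x\otimes y)\,Q(y)/P(y)$. Since $X_N$ and $Y_N$ are independent, the middle line of Eq. (A3) now equals $\delta$. The last line remains a lower bound.

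Take a simple cycle $s_1,\dots,s_\ell$ of $J$, with $i$ zeros and $j$ ones. Simplicity gives $i,j\le n$. With indices modulo $\ell$, put

$$\psi_t=\sqrt{f(s_t)},\qquad \theta_t=\sqrt{Q(y_t)/P(y_t)},\qquad \Delta_t=\psi_t-\theta_{t+1}\psi_{t+1}.$$

Telescoping around the cycle gives

$$\left(1-e^{(j\beta-i\alpha)/2}\right)\psi_t=\sum_{l=0}^{\ell-1}\theta_{t+1}\cdots\theta_{t+l}\,\Delta_{t+l}.$$

Every product on the right is at most $e^{j\beta/2}$. Taking Euclidean norms over $t$,

$$\left|e^{-j\beta/2}-e^{-i\alpha/2}\right|\,\|\psi\|\le(i+j)\,\|\Delta\| .$$

Square this and sum over a cycle decomposition of $J$, with its weights. The terms $\|\psi\|^2$ sum to one, and the terms $\|\Delta\|^2$ sum to at most $\delta$. This is the lower bound in Eq. (14).

## Appendix B: Designing the Networks

### 1. Decomposing the weights

Call a nonnegative weighting of the edges of $\mathcal G$ a *flow* if it satisfies Eq. (8) on $\mathcal G$. The weighting $m^*$ is a strictly positive flow, since both sides of Eq. (8) equal $P(c)Q(d)$ at vertex $cd$.

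For a walk $\omega$ in $\mathcal G$, let $\lambda(\omega)=\sum\ln(P_e/Q_e)$. This agrees with Eq. (5) on closed walks. A *track* is a walk with positive weights obeying $m_iP_i=m_{i+1}Q_{i+1}$, of one of two kinds:

- a neutral closed walk;
- a bi-infinite walk $\cdots\gamma_1\gamma_1\,\omega\,\gamma_2\gamma_2\cdots$, where $\gamma_1,\gamma_2$ are cycles with $\lambda(\gamma_1)>0>\lambda(\gamma_2)$.

On a track of the second kind, the weights decay geometrically in both directions. For either kind, summing weights by label gives a flow.

Every flow is a finite sum of track flows. This is the decomposition theorem for flows with gains [19], and we include a proof.

Consider the support of a nonzero flow, where every vertex has incoming and outgoing edges. Let $S$ be a strongly connected component with no edges leaving it. If all cycles in $S$ had $\lambda>0$, shortest-path potentials would give numbers $t_v>0$ with $t_{\rm head}P_e>t_{\rm tail}Q_e$ on every edge of $S$. Then

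$$\sum_{v\in S}t_v\nu_v=\sum_{e\in S}t_{\rm tail}m_eQ_e<\sum_{e\in S}t_{\rm head}m_eP_e\le\sum_{v\in S}t_v\nu_v ,$$

which is impossible. So $S$ contains a cycle with $\lambda\le0$. Symmetrically, a component with no edges entering it contains a cycle with $\lambda\ge0$.

Choose two such components, possibly the same, so that the latter cycle has a walk to the former. Either one cycle is neutral, or they form a bi-infinite track. Subtract the largest multiple of this track's flow that leaves all weights nonnegative. The support shrinks, and induction finishes the proof.

### 2. Exponentially small dissipation

Decompose $m^*$ into tracks. Keep the closed tracks as separate cycles. Cut each bi-infinite track down to positions $-L,\dots,L$. Multiply all retained weights by $1-e^{-L}$.

Add one copy of $\mathcal G$, whose vertices we call *hubs*, and attach both ends of each cut track to the hubs with matching labels. Give edge $e$ of this copy the weight still needed for Eq. (9). That weight is at least $e^{-L}m^*_e$ and is $O(e^{-c_1L})$ for some $c_1>0$.

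Equation (8) holds away from the hubs. It also holds when summed over all vertices with a given label, since $m^*$ is a flow. So it holds at each hub. The graph $\mathcal G$ is strongly connected, so every well lies on a cycle. We have built a network with $O(L)$ wells.

Only hubs contribute to Eq. (12). A bounded number of wells enter them, each of weight $O(e^{-c_1L})$.

Every well has weight at least $e^{-O(L)}$, and $\nu_v\le1$. So each step of the random walk in Sec. III has probability at least $e^{-O(L)}$. Any hub reaches any other in $2r$ steps, so their invariant weights differ by factors of at most $e^{O(L)}$. Also, $G_i$ is constant along each cut track. Hence $G_i/G_v\ge e^{-O(L)}$ for every well $i$ entering a hub $v$.

Each logarithm in Eq. (12) is therefore at most $O(L)$, and $\Sigma=O(Le^{-c_1L})$. Taking $L$ proportional to $n$ proves Eq. (6).

### 3. Zero dissipation

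Suppose $z$ is complete and neutral. Then every word $w$ is a prefix of a neutral word. To see this, view $z$ and $w$ as closed walks in the de Bruijn graph whose edges are the words of length $r+1$. For large $L$, the edge counts of $z^L$ minus those of $w$ are positive and balanced. They are thus the counts of an Euler circuit. Appending that circuit to $w$ gives a word with the same counts as $z^L$, which is neutral. In particular, commensurability does not depend on $r$.

It follows that every finite walk $\omega$ in $\mathcal G$ has a return walk $\bar\omega$, from its end to its start, with $\lambda(\bar\omega)=-\lambda(\omega)$. Given a bi-infinite track, form the neutral closed walk

$$\gamma_1^L\,\omega\,\gamma_2^L\ \ \bar\omega\,\bar\gamma_1^L\,\omega\,\bar\gamma_2^L\,\bar\omega .$$

Scale its weights to agree with the track's on the initial part $\gamma_1^L\omega\gamma_2^L$.

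Write $\lambda(\gamma_1)=\lambda_1$ and $\lambda(\gamma_2)=-\lambda_2$. Up to bounded terms, the logarithm of the weight on the remaining part falls from $-L\lambda_2$ to $-L(\lambda_1+\lambda_2)$ and then rises to $-L\lambda_1$. The total weight of that part tends to zero as $L\to\infty$. So the flows of these closed tracks converge to the flow of the bi-infinite track.

The convex cone generated by closed tracks is therefore dense in the cone of all flows. In finite dimensions, a convex set contains the relative interior of its closure. Since $m^*$ is strictly positive, it lies in that relative interior. Thus $m^*$ is exactly a finite sum of closed-track flows.

The disjoint union of these tracks is a network of cycles, and Eq. (12) gives $\Sigma=0$. This completes Result 1.

### 4. Two ratchets

If $P=Q$, every word is neutral and we take $R=P$. Otherwise, raise $r$ to $1$ if necessary.

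Write $\hat R$ for the distribution of words of length $r+1$ under an order-$r$ tape $R$. These distributions are exactly the positive normalized circulations on the de Bruijn graph. They form a relatively open convex subset of a rational affine space of dimension $k^r(k-1)\ge2$. Choose $R_0$ with $\hat R_0$ off the line through $\hat P$ and $\hat Q$, and define

$$\Lambda(a,R)=\sum_{c,y}a(cy)\ln R(y|c).$$

By Gibbs' inequality, $\Lambda(a,R_0)-\Lambda(a,P)$ is positive at $a=\hat R_0$ and negative at $a=\hat P$. It vanishes at some $a_1$ strictly between them. The same argument for $Q$ gives $a_2$. Thus $R=R_0$ solves

$$\Lambda(a_1,R)=\Lambda(a_1,P),\qquad \Lambda(a_2,R)=\Lambda(a_2,Q). \tag{B1}$$

The probability vectors $a_1,a_2,\hat R_0$ are not collinear, so they are linearly independent.

The two left sides of Eq. (B1) have independent gradients in $R$ at $R_0$. Indeed, suppose the gradient of $\Lambda(a,\cdot)$ vanishes there for $a=t_1a_1+t_2a_2$. Then $a(cy)=\chi(c)R_0(y|c)$ for some $\chi$. Since $a$ is balanced, $\chi$ is invariant under the context chain of $R_0$. So $a$ is a multiple of $\hat R_0$, which forces $t_1=t_2=0$.

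By the implicit function theorem, Eq. (B1) still has a positive solution $R$ after $a_1$ and $a_2$ are replaced by nearby rational circulations. Clearing denominators and taking Euler circuits realizes these as the cyclic word frequencies of two complete words. Equation (B1) says that the first is neutral for $(P,R)$ and the second for $(R,Q)$. Applying Result 1 to each pair proves Result 3.

## References

[1] L. Szilard, Z. Phys. **53**, 840 (1929).

[2] R. Landauer, IBM J. Res. Dev. **5**, 183 (1961).

[3] C. H. Bennett, Int. J. Theor. Phys. **21**, 905 (1982).

[4] D. Mandal and C. Jarzynski, Proc. Natl. Acad. Sci. USA **109**, 11641 (2012).

[5] A. B. Boyd, D. Mandal, and J. P. Crutchfield, "Identifying functional thermodynamics in autonomous Maxwellian ratchets," New J. Phys. **18**, 023049 (2016); arXiv:1507.01537.

[6] A. B. Boyd, D. Mandal, and J. P. Crutchfield, "Leveraging environmental correlations: The thermodynamics of requisite variety," J. Stat. Phys. **167**, 1555 (2017); arXiv:1609.05353.

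[7] A. J. P. Garner, J. Thompson, V. Vedral, and M. Gu, Phys. Rev. E **95**, 042140 (2017).

[8] A. B. Boyd, D. Mandal, and J. P. Crutchfield, Phys. Rev. X **8**, 031036 (2018); arXiv:1708.03030.

[9] N. Merhav, "Relations between work and entropy production for general information-driven, finite-state engines," J. Stat. Mech. (2017) 023207; arXiv:1611.01965.

[10] N. Merhav, "Universal work extraction from individual sequences by finite-state information engines," arXiv:2611.33984 (2026).

[11] M. P. Müller, Phys. Rev. X **8**, 041051 (2018).

[12] N. Shiraishi and T. Sagawa, Phys. Rev. Lett. **126**, 150502 (2021).

[13] M. Łobejko, T. Biswas, P. Mazurek, and M. Horodecki, Phys. Rev. Lett. **132**, 260403 (2024).

[14] A. B. Boyd, D. Mandal, and J. P. Crutchfield, Phys. Rev. E **95**, 012152 (2017); arXiv:1606.08506.

[15] D. Janzing, P. Wocjan, R. Zeier, R. Geiss, and Th. Beth, Int. J. Theor. Phys. **39**, 2717 (2000).

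[16] E. Stopnitzky, S. Still, T. E. Ouldridge, and L. Altenberg, Phys. Rev. E **99**, 042115 (2019); arXiv:1808.06908.

[17] A. Baker, *Transcendental Number Theory* (Cambridge University Press, 1975), Theorem 3.1.

[18] C. Jarzynski, Phys. Rev. Lett. **78**, 2690 (1997).

[19] A. V. Goldberg, S. A. Plotkin, and É. Tardos, Math. Oper. Res. **16**, 351 (1991).
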